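# THE WORST-CASE NUMBER OF SUPPORT CHANGES IN OPTIMAL BOOSTING IS $(N\log D)^{(1/2+o(1))N}$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Optimal boosting minimizes the soft margin over non-negative weights of sum $1/T$, and $T$ is used to control the support of the weight. We ask how the amount of training data limits the number of support changes as $T$ varies. For $N$ weak classifiers and $D$ distinct training examples, the worst case is $(N\log D)^{(1/2+o(1))N}$, uniformly for $N^2\le D\le 2^N$. It therefore grows from $N^{(1/2+o(1))N}$ for polynomial $D$ to $(N!)^{1-o(1)}$ for unrestricted $D$, and it never exceeds $e\cdot N!$.

*Key words and phrases.* boosting, convex programming, regularization path, Newton polytope.

## 1. INTRODUCTION

Boosting combines weak classifiers into a weighted vote. Its totally corrective form minimizes the exponential loss over all non-negative weights of a prescribed sum $1/T$ [12, 14]. Choi, Jeong, Park, Seo and Min [4] proposed a conjugate gradient method for this problem. Following an observation of [14], they treat $T$ as a control on the support size of the optimal weight. A basic measure of the quality of this control is the number of values of $T$ at which the support changes.

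Such counts are known for piecewise linear paths. The path of a support vector machine can have exponentially many pieces [8]. The Lasso with $N$ variables has exactly $(3^N+1)/2$ pieces in the worst case [9]. This is attained with $N$ examples, so more data cannot make the Lasso path longer. A maximum entropy problem with one constraint per coordinate has at most quadratically many pieces [5].

The boosting path is curved and is usually followed approximately [10, 11]. It can return to a support that it has left, so counting supports gives no bound, and the amount of data may matter.

In this article, we determine how it matters. Let $K(N,D)$ be the largest number of support changes with $N$ weak classifiers and at most $D$ distinct examples, each of which may be repeated. For large $N$ and all $N^2\le D\le 2^N$, we prove that

$$\frac{c\sqrt{N\log D}}{(\log N)^4}\ \le\ K(N,D)^{1/N}\ \le\ 12\sqrt{N\log D},$$

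where $c>0$ is an absolute constant. The result concerns the minimizer itself and is independent of the algorithm that computes it.

The upper bound counts complex solutions of the KKT equations by a volume [3], as was done for entropic regularization in [15]. The main work is to show that nearly as many solutions can be real and lie on the one boosting path. As in [9], we add variables one at a time at rapidly decreasing scales. In our construction, each new variable multiplies the count by nearly $\sqrt{N\log D}$ rather than by a constant, although all matrix entries are $\pm1$.

Section 2 formulates the problem and proves the upper bound. Section 3 develops the construction, and section 4 applies it to two families of training sets.

## 2. MATHEMATICAL FORMULATION AND UPPER BOUND

Let $A\in\{\pm1\}^{M\times N}$ have entry $a_{ij}=+1$ when classifier $j$ labels example $i$ correctly. Denote its rows by $a_i$. Two examples count as distinct when their rows differ. Put $R=1/T$ and $\Phi(w)=\sum_i e^{-a_i\cdot w}$. The soft margin is $\operatorname{lse}(-Aw)=\log\Phi(w)$, so the problem of [4] is

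$$\text{minimize }\Phi(w)\text{ subject to }w\ge0\text{ and }w\cdot1=R.\tag{2.1}$$

We assume that $A$ has rank $N$. Then the Hessian of $\Phi$ is positive definite, and (2.1) has a unique solution $w(R)$. Logarithms are natural unless a base is shown.

**Definition 1.** *(Breakpoint) A number $R_0>0$ is a breakpoint if the support of $w(R)$ is not constant on any neighborhood of $R_0$. We write $K(N,D)$ for the supremum of the number of breakpoints over all such matrices with $N$ columns and at most $D$ distinct rows.*

We use two classical results.

- **Kushnirenko's bound** ([3]; [7, §5.5]). If $s$ polynomials in $s$ variables have their exponents in a finite set $P$, then they have at most $s!\operatorname{vol}(\operatorname{conv}P)$ isolated common zeros in $(\mathbb C\setminus\{0\})^s$.
- **Urysohn's inequality** [13]. A compact convex set $C\subset\mathbb R^s$ satisfies $\operatorname{vol}C\le\beta_s\big(\mathbb E\max_{x\in C}g\cdot x\,/\,\mathbb E\|g\|\big)^s$. Here $g$ is a standard Gaussian vector and $\beta_s$ is the volume of the unit ball.

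The next lemma is a standard estimate for polytopes with few vertices; compare [1].

**Lemma 1.** *If $P\subset\{0,1\}^s$ has at most $D$ points, then $s!\operatorname{vol}(\operatorname{conv}P)\le(14s\log D)^{s/2}$.*

*Proof.* Move the center of the cube to the origin, so that every point of $P$ has norm $\sqrt s/2$. Then $\mathbb E\max_{x\in P}g\cdot x\le\frac12\sqrt{2s\log D}$. Also $\mathbb E\|g\|\ge\mathbb E\|g\|_1/\sqrt s=\sqrt{2s/\pi}$. Since $\beta_s\le(2\pi e/s)^{s/2}$ and $s!\le s^s$, Urysohn's inequality gives the bound $(\frac12\pi^2e\,s\log D)^{s/2}$. □

**Theorem 1.** *(Upper bound) For $D\ge N\ge2$,*

$$K(N,D)\le\min\Big\{e\cdot N!,\ \big(12\sqrt{N\log D}\big)^N\Big\}.$$

*Proof.* For a nonempty index set $S$ and $R\in\mathbb R$, minimize $\Phi$ over the vectors supported in $S$ with $w\cdot1=R$, without sign constraints. A minimizer exists exactly when no nonzero $u$ supported in $S$ has $u\cdot1=0$ and $Au\ge0$. This condition does not involve $R$. When it holds, call $S$ admissible and denote the minimizer by $w^S(R)$. It is determined by

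$$\partial_k\Phi(w)=\partial_l\Phi(w)\quad(k,l\in S),\qquad w\cdot1=R.\tag{2.2}$$

The Hessian is positive definite, so these $|S|$ independent equations have a nonsingular Jacobian. Thus $w^S$ is analytic on $\mathbb R$. Moreover, near each of its points, all complex solutions of (2.2) lie on its holomorphic continuation.

For $j\notin S$, put $\mu_j^S(R)=(\partial_j\Phi-\partial_k\Phi)(w^S(R))$, where $k\in S$. By the KKT conditions, $w(R)$ has support $S$ exactly when $S$ is admissible, $w_j^S(R)>0$ for $j\in S$, and $\mu_j^S(R)\ge0$ for $j\notin S$. Hence every breakpoint $R_0$ is an isolated zero of one of these analytic functions. Since $w_j^{\{j\}}(R)=R$ has no positive zero, that function is $\mu_j^S$ or $w_j^{S\cup\{j\}}$ for some nonempty $S$ and some $j\notin S$.

In both cases we obtain a real solution, with $w\cdot1=R_0$, of

$$\partial_k\Phi(w)=\partial_j\Phi(w)\quad(k\in S),\qquad w\text{ supported in }S.\tag{2.3}$$

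Every nearby complex solution lies on the continuation of $w^S$ or $w^{S\cup\{j\}}$, respectively, at a zero of the same function. The solution is therefore isolated over $\mathbb C$.

Multiply (2.3) by $e^{w\cdot1}$ and substitute $X_l=e^{2w_l}$. This gives $s=|S|$ polynomial equations in $s$ variables. Their exponent vectors $((1-a_{il})/2)_{l\in S}$ form a set of at most $D$ points of $\{0,1\}^s$. Distinct breakpoints give distinct positive solutions. By Kushnirenko's bound and Lemma 1, the pair $(S,j)$ accounts for at most $\min\{s!,(14N\log D)^{N/2}\}$ breakpoints.

The first bound follows from $\sum_{s<N}\binom Ns(N-s)\,s!\le e\cdot N!$. The second follows because there are at most $3^N$ pairs and $3\sqrt{14}<12$. □

## 3. CONSTRUCTION OF OSCILLATING WEIGHTS

We first pass from $\pm1$ matrices to sums of monomials, and then make the minimizer of such a sum oscillate. The last step obtains high degrees from small exponents.

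A continuous function *has $k$ sign changes* if there are $k$ pairwise disjoint compact intervals such that it has strictly opposite signs at the two ends of each.

**Definition 2.** *(Proper posynomial) A posynomial is a Laurent polynomial with positive coefficients, viewed as a function of positive variables. It is proper if every variable and the inverse of every variable occur among its monomials.*

In logarithmic coordinates, a proper posynomial $Z$ is coercive and has a positive definite Hessian. Our variables are $x_0,\dots,x_n$ with $n\ge1$, and possibly some auxiliary ones. For fixed $x_0=t$, the function $Z$ has exactly one critical point in the remaining variables. This point is the minimizer, and it depends smoothly on $t$ and on the coefficients. We say that $Z$ *oscillates $k$ times* if $x_n(t)-1$ has $k$ sign changes along the minimizer.

**Definition 3.** *(Chain) A chain is a finite sequence of Laurent monomials. It begins with the inverses of all the variables, and each later term is the inverse of the product of a possibly empty set of earlier terms. It covers $Z$ if every monomial of $Z$ is the product of a set of its terms. Terms in different positions are regarded as different.*

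**Proposition 1.** *(Realization by a training set) Suppose that a proper posynomial $Z$ with $D_0$ monomials oscillates $k$ times and is covered by a chain of length at most $N-2$. Then $K(N,D_0+2N)\ge k$.*

*Proof.* Pad the chain with ones to obtain $g_1,\dots,g_{N-2}$. Append $g_{N-1}=x_0$ and $g_N=(g_1\cdots g_{N-1})^{-1}$; the result is still a chain. As the variables range over the positive numbers, the vectors $\omega=(\log g_j)_j$ fill a subspace $V\subset\mathbb R^N$.

For each non-initial term $g_l$, let $b_l$ consist of $l$ and the indices used to define $g_l$. Then $V$ is defined by the equations $\sum_{j\in b_l}\omega_j=0$. For an index set $b$, define a linear form on $\mathbb R^N$ by

$$\langle b\rangle=\tfrac12\Big(\sum_{j\in b}\omega_j-\sum_{j\notin b}\omega_j\Big).$$

Since $b_N$ contains all indices, $V$ is also defined by the equations $\langle b_l\rangle=0$. On $V$ we have $\langle b\rangle=\sum_{j\in b}\omega_j$.

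Write $Z=\sum_\nu c_\nu\nu$, where the monomial $\nu$ is the product of the terms indexed by $b(\nu)$. For $\lambda\ge1$, put

$$\Phi_\lambda=\lambda\sum_l\big(e^{\langle b_l\rangle}+e^{-\langle b_l\rangle}\big)+\sum_\nu c_\nu e^{\langle b(\nu)\rangle}.$$

The first sum is minimal exactly on $V$, and the second equals $Z$ there.

Let $o$ be the index of the initial term $x_n^{-1}$. With a constant $H$ to be chosen, change variables by

$$w_o=\tfrac12\omega_o,\qquad w_{N-1}=H-\tfrac12\omega_{N-1},\qquad w_j=H+\tfrac12\omega_j\ \text{ for all other }j.$$

Then $\Phi_\lambda=\sum_an_ae^{-a\cdot w}$, with $n_a>0$ and at most $D_0+2N$ vectors $a\in\{\pm1\}^N$. A direction along which no exponent increases must lie in $V$, and must then vanish because $Z$ is proper. Hence $\Phi_\lambda$ is coercive and the vectors $a$ span $\mathbb R^N$.

On $V$ we have $w\cdot1=(N-1)H-\log x_0$. Fix an endpoint $t$ of one of the $k$ intervals, and minimize $\Phi_\lambda$ on the hyperplane $w\cdot1=(N-1)H-\log t$. Comparison with a point of $V$ in this hyperplane shows that the minimizers stay in a sublevel set of $\Phi_1$. It also shows that their limit points as $\lambda\to\infty$ lie in $V$ and minimize $Z$ at $x_0=t$. So they converge to that unique minimizer.

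The $\omega$-coordinates of these points do not depend on $H$. Choose $\lambda$ and $H$ large. Then, for each of the $2k$ endpoints, the hyperplane minimizer has $w\cdot1>0$ and $w_j>0$ for $j\ne o$. The coordinate $w_o$ has opposite signs at the two ends of each interval. These finitely many strict inequalities persist when the $n_a$ are replaced by nearby rationals. Clear denominators, and let $A$ contain $n_a$ copies of the row $a$.

The solution of (2.1) has full support exactly when the hyperplane minimizer is strictly positive. This happens at exactly one end of each of $k$ disjoint intervals of $R$. Each of these intervals contains a breakpoint. □

The next lemma supplies short chains. Part (a) uses lines as disjoint recovery sets, a device from coding theory; see [6].

**Lemma 2.** *(a) Let $q$ be prime and $1\le E\le q$, and consider a class of at most $q^2$ variables. After $Eq$ terms are appended, each power $v^k$ with $v$ in the class and $-1\le k\le E$ is the product of a set of terms. Only the appended terms and the initial terms of this class are used.*

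*(b) For a single variable $z$ and $d\ge1$, the same holds for $-d\le k\le1$ after $3\lceil\log_2(d+1)\rceil$ terms are appended.*

*Proof.* (a) Place the variables at distinct points of $\mathbb F_q^2$. For each line with slope in $\{0,\dots,E-1\}$, append the product of the variables on it. Each of the $E$ lines through $v$ expresses $v$ as the term of that line times the inverses of the other variables on it. These $E$ expressions use disjoint sets of terms, so any $k$ of them can be multiplied. The power $v^{-1}$ is an initial term.

(b) Given the term $z^{-2^i}$, append $z^{2^i}$ twice and then $z^{-2^{i+1}}$. Repeat, and use binary expansions. □

We now describe how oscillations multiply. Let $\Gamma$ be the graph of a smooth positive map that assigns values to the auxiliary variables as functions of $x$. Write $F\simeq G$ if $F-G$ and all its first derivatives vanish on $\Gamma$. This relation respects sums and products. When there are no auxiliary variables, it is equality.

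**Definition 4.** *(Flat function) A smooth function $F(x_0,\dots,x_n)$ is flat if, for every $j\ge1$, we have $\partial_jF=0$ whenever $x_j=x_{j+1}=\dots=x_n=1$.*

**Proposition 2.** *(Folding) Let $B\ge1$, and let $Z_0$ be a proper posynomial with $Z_0\simeq F_0(x)$ for a flat function $F_0$. Let $U_1,\dots,U_n$ be flat functions that are positive at $(1,\dots,1)$. Suppose that for every $i$ and every real polynomial $p$ of degree at most $B$, some real linear combination $W$ of the monomials of $Z_0$ satisfies*

$$W\simeq(x_i-1)\,p(x_{i-1})\,U_i(x).\tag{3.1}$$

*Then some posynomial with the same monomials as $Z_0$ oscillates $B^n$ times.*

*Proof.* If $Z\simeq F(x)$, the derivatives of $Z$ in the auxiliary variables vanish on $\Gamma$. A critical point of $F$ in $x_1,\dots,x_n$ thus lifts to a critical point of $Z$. When $Z$ is a proper posynomial, this lift is its minimizer, and the Hessian of $F$ in $x_1,\dots,x_n$ is positive definite there.

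Choose a compact interval $J$ around $1$ on which all $U_j(t,1,\dots,1)$ are positive. We construct posynomials $Z_i\simeq F_i(x)$ with the same monomials as $Z_0$. Write $\xi(t)$ for the $x$-part of the minimizer of $Z_i$, with $\xi_0(t)=t$. We maintain the following properties.

1. For $j>i$, $\partial_jF_i=0$ whenever $x_j=\dots=x_n=1$.
2. On $J$, we have $\xi_j=1$ for $j>i$, and all $U_j(\xi)$ are positive.
3. The function $\xi_i-1$ has $B^i$ sign changes in $J$.

They hold for $i=0$, where $\xi(t)=(t,1,\dots,1)$. Assume them for $i-1$.

Choose $\delta>0$ smaller than $|\xi_{i-1}-1|$ at all the interval endpoints in property 3. Let $p$ have degree $B$ and $B$ simple roots in $(1-\delta,1+\delta)$. On each of the intervals, $\xi_{i-1}$ crosses this whole range. The times at which it first reaches the ends of small disjoint intervals around the roots give $B$ sign changes of $p(\xi_{i-1})$. So $p(\xi_{i-1})$ has $B^i$ sign changes in total.

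With $W$ as in (3.1), put

$$Z_i=Z_{i-1}+\varepsilon W,\qquad F_i=F_{i-1}+\varepsilon(x_i-1)p(x_{i-1})U_i.$$

For small $\varepsilon>0$, all coefficients of $Z_i$ remain positive. Property 1 holds because $U_i$ is flat.

Fix $x_{i+1}=\dots=x_n=1$ and solve $\partial_1F_i=\dots=\partial_iF_i=0$ near $\xi(t)$. The implicit function theorem gives a solution $\xi^\varepsilon(t)$ for small $\varepsilon$, uniformly for $t\in J$. By property 1 the remaining derivatives vanish too, so $\xi^\varepsilon$ is the new minimizer. Property 2 follows by continuity.

Finally, $\partial_iF_{i-1}$ vanishes identically on $\{x_i=\dots=x_n=1\}$. Hence $\partial_j\partial_iF_{i-1}(\xi)=0$ for $j<i$. Differentiating $\partial_iF_i(\xi^\varepsilon)=0$ at $\varepsilon=0$ therefore gives

$$\xi_i^\varepsilon-1=-\varepsilon\,\frac{p(\xi_{i-1})\,U_i(\xi)}{\partial_i^2F_{i-1}(\xi)}+O(\varepsilon^2).$$

The denominator and $U_i(\xi)$ are positive, so property 3 holds for small $\varepsilon$. The posynomial $Z_n$ is the required one. □

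With Lemma 2(a) alone, the chain stays short only for $B$ up to about $\sqrt N$. To go further, we spread a high power of one variable over many variables by means of additive relations. These relations must hold exactly at the minimizer, and they must be enforced with positive coefficients.

Fix positive integers $m,r,L$ with $d:=Lr\ge m+2$. For the rest of this section, the variables are $x_1,\dots,x_m$ and the auxiliary variables $y_1,\dots,y_r,z$. Put

$$\ell_a(x)=1+\sum_{j=1}^m\frac{x_j}{a+j},\qquad\rho_a=y_a-\ell_a(x)\qquad(1\le a\le r),$$

$$\sigma=1+\sum_jx_j+\sum_ay_a,\qquad\ell(x)=1+\sum_jx_j+\sum_a\ell_a(x).$$

Let $\Gamma$ be the graph $y_a=\ell_a(x)$, $z=\ell(x)$. Thus $z-\sigma$ and all $\rho_a$ vanish on $\Gamma$.

The first half of the next proof is a known argument on spans of products of linear forms; see [2].

**Lemma 3.** *(Reduction of exponents) For every polynomial $P(x)$ of degree at most $d$, there is a polynomial $G(x,y)\simeq P(x)$ of total degree at most $d$ and of degree at most $L+1$ in each variable.*

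*Proof.* Let $I$ be the ideal $(\rho_1,\dots,\rho_r)$. Call a monomial reduced if all its exponents are at most $L$. We claim that for $k\le d$, every polynomial in $(x,y)$ of degree at most $k$ is congruent modulo $I$ to a combination of reduced monomials of degree at most $k$.

By induction on $k$, it suffices to treat $v\nu$, where $v$ is a variable and $\nu$ is reduced of degree at most $k-1<Lr$. Fewer than $r$ variables have exponent $L$ in $\nu$, so we can choose $m$ variables with smaller exponents. Every square submatrix of the Cauchy matrix $(1/(a+j))$ is nonsingular. Hence any $m$ of the functions $x_1,\dots,x_m,\ell_1,\dots,\ell_r$ have independent linear parts. So $v$ is congruent to an affine function of the chosen variables, which proves the claim.

Let $G_0$ be such a reduction of $P$. Expanding in the affine coordinates $(x,\rho)$ gives $P-G_0=\sum_a\rho_aP_a$ with $\deg P_a\le d-1$. Reduce each $P_a$ to $G_a$, and put $G=G_0+\sum_a\rho_aG_a$. Then $P-G\in I^2$, and $G$ has the stated degrees. □

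Let $\mathcal B_k$ be the set of monomials in $(x,y)$ of total degree at most $k$ with all exponents in $[0,L+2]$.

**Lemma 4.** *(Positive coefficients) There is a Laurent polynomial $Q\simeq0$ such that $Q+2\sigma$ is a posynomial containing $z$ and all $\nu z^{1-k}$ with $\nu\in\mathcal B_k$ and $2\le k\le d+1$. Its exponents lie in $[0,L+4]$ for $x_j,y_a$ and in $[-d,1]$ for $z$.*

*Proof.* Let $s_k$ be the sum of the monomials in $\mathcal B_k$ for $0\le k\le d-1$, and let $s_k=0$ otherwise. For $\eta>0$, put

$$Q=(z-\sigma)^2\sum_{k=0}^{d-1}\eta^ks_kz^{-1-k}.$$

Then $Q\simeq0$, and the exponents are as stated. The coefficient of $z$ is $1$, and the coefficient of $z^0$ is $\eta s_1-2\sigma$. For $2\le k\le d+1$, the coefficient of $z^{1-k}$ is

$$\eta^{k-2}\big(\sigma^2s_{k-2}-2\eta\,\sigma s_{k-1}+\eta^2s_k\big).$$

Every member of $\mathcal B_j$, $j\ge1$, is a member of $\mathcal B_{j-1}$ times a monomial of $\sigma$. Thus $\sigma^2s_{k-2}$ contains every monomial of $\sigma s_{k-1}$ and every member of $\mathcal B_k$. Any sufficiently small $\eta$ works. □

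**Proposition 3.** *(Lifting) Put $C=6r+3$. There are a posynomial $Y(x,y,z)$ and a smooth function $U(x)$ with the following properties.*

1. *$Y\simeq C(1+\sum_jx_j)$, and $Y$ contains all the monomials $x_j$, $y_a^{\pm1}$ and $z^{\pm1}$.*
2. *The exponents of $Y$ lie in $[-1,L+4]$ for $x_j,y_a$ and in $[-d,1]$ for $z$.*
3. *$U(1,\dots,1)>0$, and $\partial_jU=0$ whenever $x_j=\dots=x_m=1$.*
4. *For every polynomial $P(x)$ of degree at most $d-m$, some linear combination $W$ of the monomials of $Y$ satisfies $W\simeq PU$.*

*Proof.* Define

$$\begin{aligned}Y&=Q+3\sum_a\frac{\rho_a^2}{y_a}+C\Big(1+\sum_jx_j\Big)\\&=(Q+2\sigma)+\sum_a\Big(y_a+\frac{3\ell_a^2}{y_a}\Big)+\Big[(6r+1)\Big(1+\sum_jx_j\Big)-6\sum_a\ell_a\Big].\end{aligned}$$

The bracket has positive coefficients, because those of each $\ell_a$ are at most $1$. The two expressions and Lemma 4 give properties 1 and 2.

For $0\le j\le m$, let $\ell^{(j)}$ be $\ell$ with $x_{j+1},\dots,x_m$ set to $1$. Put $c_j=d-1-m+j$, and define

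$$\Pi=\prod_{j=1}^m\Big(\ell^{(j-1)}+c_j\big(\ell^{(j)}-\ell^{(j-1)}\big)\Big),\qquad U=\ell^{1-d}\,\Pi.$$

Clearly $U(1,\dots,1)>0$. When $x_{j+1}=\dots=x_m=1$, the function $\ell$ and the last $m-j$ factors of $\Pi$ all equal $\ell^{(j)}$. Up to factors independent of $x_j$, the function $U$ is then

$$\big(\ell^{(j)}\big)^{-c_j}\Big(\ell^{(j-1)}+c_j\big(\ell^{(j)}-\ell^{(j-1)}\big)\Big).$$

Its $x_j$-derivative vanishes at $x_j=1$, where $\ell^{(j)}=\ell^{(j-1)}$. This proves property 3.

For property 4, note that $P\Pi$ has degree at most $d$. Take $G\simeq P\Pi$ from Lemma 3, and put

$$W=G\cdot\big(d\,z^{1-d}-(d-1)\,\ell\,z^{-d}\big).$$

At $z=\ell$, the second factor equals $\ell^{1-d}$ and has zero $z$-derivative. Hence $W\simeq P\Pi\ell^{1-d}=PU$. The monomials of $W$ lie in $\mathcal B_dz^{1-d}\cup\mathcal B_{d+1}z^{-d}$, so they occur in $Y$ by Lemma 4. □

## 4. WORST-CASE TRAINING SETS

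In this section, we apply the construction in two ranges of $D$. Throughout, $N$ is sufficiently large and $\Lambda=\log N$. The primes below exist by Bertrand's postulate. We use the inequality

$$B^{N-\alpha N/\Lambda}\ge(e^{-\alpha}B)^N\qquad(1\le B\le N,\ \alpha>0).\tag{4.1}$$

**4.1. Polynomially many distinct examples.** Let $B=\lfloor\sqrt N/\Lambda\rfloor$. Take a prime $q\in[\sqrt N,2\sqrt N]$, and put $n=N-3-2Bq\ge N-5N/\Lambda$. Define

$$\varphi(x)=\sum_{k=0}^Bx^k+\frac{B(B+1)}{2x},\qquad Z_0=\sum_{i=1}^n\varphi(x_{i-1})\varphi(x_i).$$

The posynomial $Z_0$ is proper, and it is flat because $\varphi'(1)=0$. Proposition 2 applies with $U_i=1$ and no auxiliary variables. It gives $B^n$ oscillations.

Divide the variables into two classes by the parity of their index. Each monomial involves at most one variable of each class. By Lemma 2(a), a chain of length $n+1+2Bq=N-2$ covers $Z_0$. There are at most $N(B+2)^2\le N^2-2N$ monomials. Proposition 1 and (4.1) give

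$$K(N,N^2)\ge\big(e^{-5}\lfloor\sqrt N/\Lambda\rfloor\big)^N.\tag{4.2}$$

**4.2. Superpolynomially many distinct examples.** Let $m$ be an integer with $\Lambda^2\le m\le N/(16\Lambda^4)$. Put

$$r=\Big\lceil\frac m\Lambda\Big\rceil,\qquad L=\Big\lfloor\frac{\sqrt{N/m}}{\Lambda}\Big\rfloor,\qquad h=\Big\lfloor\Big(1-\frac{16}\Lambda\Big)\frac Nm\Big\rfloor,$$

$$d=Lr,\qquad B=d-m-1,\qquad n=h(m-1).$$

Then $L\ge3\Lambda$, $r\le2m/\Lambda$ and $3m\le d\le N$. It follows that

$$B\ge\frac d2\ge\frac{\sqrt{Nm}}{4\Lambda^2},\qquad n\ge N-\frac{18N}\Lambda.\tag{4.3}$$

*The posynomial.* Cover $x_0,\dots,x_n$ by $h$ blocks of $m$ consecutive variables, with adjacent blocks sharing one variable. Give each block its own $r+1$ auxiliary variables and its own copies of $Y$ and $U$ from Proposition 3. Let $C_i$ be $C$ times the number of blocks containing $x_i$. Then

$$Z_0:=\sum_{\text{blocks}}Y+\sum_{i=0}^n\frac{C_i}{x_i}\ \simeq\ hC+\sum_{i=0}^nC_i\Big(x_i+\frac1{x_i}\Big).$$

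The left side is a proper posynomial, and the right side is flat.

Let $U_i$ be the copy of $U$ for the block containing both $x_{i-1}$ and $x_i$. By property 3 of Proposition 3, it is flat and positive at $(1,\dots,1)$. Since $B+1=d-m$, property 4 gives (3.1). Proposition 2 therefore yields $B^n$ oscillations.

*The chain.* Divide the $x_i$ into $m$ classes by $i\bmod m$, and the $y$-variables into $r$ classes by their index $a$. Each class has at most $h$ members. Each monomial of $Z_0$ belongs to one block, so it involves at most one member of each class.

Take a prime $q\in[\sqrt{N/m},2\sqrt{N/m}]$. Then $h\le q^2$ and $L+4\le q$. Apply Lemma 2(a) to every class with $E=L+4$, and Lemma 2(b) to every $z$-variable. The resulting chain covers $Z_0$, and its length is at most

$$h\big(m+r+1+3\lceil\log_2(d+1)\rceil\big)+(m+r)(L+4)q\ \le\ hm\Big(1+\frac7\Lambda\Big)+\frac{8N}\Lambda\ \le\ N-2.$$

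*The number of examples.* We have $L+6\le\sqrt N$ and $m+r\le3m/2$. So the number of monomials is at most

$$h(d+2)(L+6)^{m+r}\le N^{2+3m/4}\le N^m-2N.$$

Proposition 1, (4.1) and (4.3) now give

$$K(N,N^m)\ge\Big(\frac{e^{-18}\sqrt{Nm}}{4\Lambda^2}\Big)^N.\tag{4.4}$$

The two families together cover the whole range of $D$.

**Theorem 2.** *(Number of breakpoints) There is an absolute constant $c>0$ such that, for all sufficiently large $N$ and all $N^2\le D\le2^N$,*

$$\Big(\frac{c\sqrt{N\log D}}{(\log N)^4}\Big)^N\le K(N,D)\le\big(12\sqrt{N\log D}\big)^N.$$

*Thus $K(N,D)=(N\log D)^{(1/2+o(1))N}$ uniformly in this range. In particular,*

$$K(N,N^2)=N^{(1/2+o(1))N}\qquad\text{and}\qquad K(N,2^N)=(N!)^{1-o(1)}.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, note that $K(N,D)$ is nondecreasing in $D$.

If $\log D<2\Lambda^3$, then $\sqrt N/\Lambda\ge\sqrt{N\log D}/\Lambda^4$, and (4.2) suffices.

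Otherwise, take

$$m=\min\Big\{\Big\lfloor\frac{\log D}\Lambda\Big\rfloor,\ \Big\lfloor\frac N{16\Lambda^4}\Big\rfloor\Big\}.$$

Then $m\ge\Lambda^2$ and $N^m\le D$. Since $\log D\le N$, we also have $m\ge\log D/(32\Lambda^4)$. The lower bound follows from (4.4). □

**Remark 1.** In these examples, the support is full at one end of each interval and smaller at the other. The lower bound therefore also counts changes in the *size* of the support.

**Remark 2.** The parameter $D$ counts distinct rows, or equivalently weighted examples. The construction uses very large multiplicities, and we claim no matching lower bound in terms of the total number $M$ of rows.

## 5. CONCLUSION

We determined the worst-case number of support changes of the optimal boosting weight, up to a polylogarithmic factor per classifier, for every number of distinct examples from $N^2$ to $2^N$. Unlike the worst case of the Lasso, it keeps growing with the amount of data: for $\log D=N^\gamma$ with $0<\gamma<1$, it is $N^{((1+\gamma)/2+o(1))N}$. The volume bound on the complex solutions of the KKT equations is thus attained, to first order in the exponent, along a single real path. The correct polylogarithmic factor and the sharp count for nearly square matrices remain open.
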